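# Flatness and exact feedforward payload tracking for aerial transportation systems with a taut heavy cable and a subsonic winch

Claude

*Autonomous unpublished manuscript*

**Abstract.** A winch allows the cable length to be chosen independently of the payload trajectory. This freedom is known for massless cables, but long cables have mass and carry waves. This paper establishes it for smooth motions of a taut, inextensible, perfectly flexible heavy cable without drag, in three dimensions and without linearization or discretization. If the tension is bounded away from zero and the winch is slower than the transverse waves, the payload trajectory alone determines the motion of every deployed cable element. Every smooth payload trajectory whose specific force is bounded above and away from zero is realized by a cable motion for all lengths below a time-varying envelope, however large the swing. If, in addition, the trajectory is of finite energy or periodic and its swing is small in an $H^2$ norm, it is realized for **all** lengths, with a threshold independent of the length. Where the thrust does not vanish, these results give inputs that track the payload and length references exactly from the matching initial state. Examples show that the winch speed limit and the required preview are sharp, and that the envelope is sharp up to a constant factor.

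## 1 Introduction

Multirotors with suspended payloads can deliver cargo to places where they cannot land. A winch makes them more useful, since the vehicle can stay far above people and obstacles while the payload is lowered.

Most planning methods for such systems rest on differential flatness [2]. Sreenath *et al.* [3] show that payload position and yaw are flat outputs for a massless cable of fixed length. Zeng *et al.* [4] add a pulley and obtain the cable length as a further flat output. Yu *et al.* [1] exploit this redundancy: a backstepping controller tracks the payload trajectory, while an online generator divides the motion between the multirotor and the winch. Straight cables of variable length are also used in cooperative transport [5,6].

However, the generator of [1] admits lengths of up to 55 m, at which the mass of a cable can be comparable to that of the payload. Such a cable bends and carries waves, and hoisting moves the boundary of a nonlinear partial differential equation. It is then unclear whether the length can still be changed freely without disturbing the payload.

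Several results are available for cables with mass. Murray [7] and Kotaru *et al.* [8] prove flatness of finite chains of links. Petit and Rouchon [9] parameterize a continuous chain of fixed length by advances and delays of its end point, under a small-angle approximation. Irscheid *et al.* [10] treat several linearized ropes. The closest nonlinear work is that of Knüppel and Woittennek [11], who design controls for a heavy rope by solving a Cauchy problem in the spatial variable along characteristics. Numerical inversion and predictive control of continuum cables are studied in [12,13].

The exchange of space and time used below is therefore not new. It also underlies the control theory of quasilinear hyperbolic systems [14], where the admissible size of the data depends on the length of the domain. A cable length generator needs more, because it selects the length after the payload trajectory is fixed. To the best of our knowledge, no previous result for the nonlinear cable covers all lengths at once. The contributions of this paper are as follows.

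1. For a subsonic winch and tension bounded away from zero, all motions with the same payload trajectory are restrictions of one *extended cable*, along which the multirotor slides (Theorem 1). Payload position, cable length and yaw are thus flat outputs in the sense of [9], wherever the thrust is nonzero.
2. For specific force bounded above and away from zero, the extended cable exists below a time-varying envelope without any small-angle assumption (Theorem 3). For finite-energy or periodic trajectories, it can break down only through its tension (Theorem 2), and it has infinite length if the swing is small (Theorem 4).
3. On the nominal model, with nonzero thrust and matching initial state, the resulting feedforward inputs give exact tracking for every length trajectory satisfying the constraints of Section 4 (Theorem 5). The restrictions on length, preview and winch speed cannot be removed (Theorem 6).

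Section 2 states the problem. Sections 3 and 4 give the inputs and the generator constraints. Section 5 contains the analysis, Section 6 examines sharpness, and Section 7 concludes.

## 2 Problem Statement

### 2.1 Notations

The standard basis of $\mathbb R^3$ is $e_1,e_2,e_3$, with $e_3$ pointing upward. Subscripts $s,\sigma,t$ denote partial derivatives. The time domain $\mathbb T$ is $\mathbb R$ or a circle $\mathbb R/P\mathbb Z$. The norms of $L^2(\mathbb T)$ and $L^\infty(\mathbb T)$ are $\|\cdot\|$ and $\|\cdot\|_\infty$, unmarked integrals are over $\mathbb T$, and $\mathcal H(\mathbb T):=\bigcap_kH^k(\mathbb T)$. The inequality
$$\|\phi\|_\infty^2\le2\|\phi\|\,\|\phi_t\| \tag{1}$$
holds on $\mathbb R$, and on a circle for scalar functions having a zero. For other functions on a circle, $\|\phi\|^2/P$ must be added on the right.

### 2.2 Dynamic Model

The cable has mass $\mu>0$ per unit length and leaves the winch at the multirotor's center of mass. Arc length $s\in[0,L(t)]$ is measured from the payload, so it labels material points. Let $r(s,t)$ be the position, $n=r_s$ the tangent, and $N(s,t)$ the tension. The payload and multirotor positions are $x_L=r(0,t)$ and $x_Q=r(L(t),t)$. The dynamics are
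$$\mu(r_{tt}+ge_3)=(Nn)_s,\qquad |n|=1, \tag{2}$$
$$m_L(\ddot x_L+ge_3)=Nn\big|_{s=0}, \tag{3}$$
$$M(L)(\ddot x_Q+ge_3)=fRe_3-(N-\mu\dot L^2)\,n\big|_{s=L},\qquad N\big|_{s=L}=-f_L, \tag{4}$$
$$\dot R=R\hat\Omega,\qquad J\dot\Omega=\tau-\Omega\times J\Omega. \tag{5}$$
Here $R\in SO(3)$ is the attitude, $\Omega$ the body angular velocity, $\hat\Omega$ its cross-product matrix, and $J$ the inertia. The inputs are the thrust $f$, the torque $\tau$ and the winch force $f_L$.

The mass $M(L)=m_Q+\mu(L_{\rm tot}-L)$ includes the cable stored on the drum, and the total length $L_{\rm tot}$ is arbitrary. The term $\mu\dot L^2n$ is the momentum flux through the winch, since $r_t=\dot x_Q-\dot Ln$ there. Setting $\mu=0$ and $q=-n$ recovers the model of [1].

A *cable motion* is a smooth solution $(L,r,N)$ of (2)–(3) with $L>0$ and $N>0$, defined for all $t\in\mathbb R$ unless stated otherwise. A *system motion* also satisfies $L\le L_{\rm tot}$ and (4)–(5). A motion is *subsonic* if the winch is slower than the transverse waves, that is,
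$$\mu\dot L(t)^2<N(L(t),t)\quad\text{for all }t. \tag{6}$$

### 2.3 Control Objective

Given smooth references $x_{Ld}$ and $L_d$, the objective is to find inputs for which $x_L\equiv x_{Ld}$ and $L\equiv L_d$. Define the specific force $a:=\ddot x_{Ld}+ge_3$ and its direction $n_0:=a/|a|$. The reference is assumed to satisfy
$$0<\alpha\le|a(t)|\le\kappa\alpha \tag{7}$$
for some constants $\alpha$ and $\kappa$. The ratio $\kappa$ may be large.

## 3 Controller Design

### 3.1 Cable Shape and Tension

Introduce
$$\ell:=\frac{m_L}{\mu},\quad \sigma(s):=2\sqrt{\frac{\ell+s}{\alpha}},\quad \sigma_0:=\sigma(0),\quad \lambda:=\frac{N}{\alpha(m_L+\mu s)},\quad W:=\lambda n, \tag{8}$$
and let $\Delta:=\partial_\sigma^2+(3/\sigma)\partial_\sigma$. The coordinate $\sigma$ is the travel time of the linear theory [9].

**Lemma 1.** *Let $|n|=1$, $N>0$ and $r=x_{Ld}+\int_0^sn\,ds$. Then (2)–(3) hold if and only if*
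$$\Delta W=\big(W/|W|\big)_{tt},\qquad W(\sigma_0,t)=a(t)/\alpha,\qquad W_\sigma(\sigma_0,t)=0. \tag{9}$$
*In that case,*
$$r_{tt}+ge_3=\alpha\big(W+\tfrac12\sigma W_\sigma\big),\qquad N_s=\mu\alpha\big(\lambda+\tfrac12\sigma\lambda_\sigma\big). \tag{10}$$

*Proof.* Put $w=Nn/\mu=\alpha(\ell+s)W$. Equations (2)–(3) are equivalent to $w_{ss}=n_{tt}$ together with $w_s=a$ and $w=\ell a$ at $s=0$. Since $(\ell+s)\partial_s=\frac12\sigma\partial_\sigma$, one has $w_s=\alpha(W+\frac12\sigma W_\sigma)$ and $w_{ss}=\Delta W$. Both claims follow. ∎

The cable length does not appear in (9). A solution $(r,N)$ obtained from (9) is called an *extended cable*.

Set $v=n_\sigma$, $z=n_t$, $\eta=\lambda_\sigma$ and $Q=\lambda|v|^2-|z|^2$. The component of (9) along $n$ is $\Delta\lambda=Q$. Hence $U=(n,v,z,\lambda,\eta)$ satisfies
$$\begin{aligned}
&n_\sigma=v,\qquad z_\sigma=v_t,\qquad \lambda_\sigma=\eta,\qquad \eta_\sigma=Q-3\eta/\sigma,\\
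&\lambda v_\sigma-z_t=B:=-(3\lambda/\sigma+2\eta)v-Qn,
\end{aligned} \tag{11}$$
with $U(\sigma_0)=(n_0,0,\dot n_0,|a|/\alpha,0)$. On $\{\lambda>0\}$, this is a quasilinear symmetric hyperbolic system with $\sigma$ as the evolution variable. Constant states with $v=z=0$ and $\eta=0$ are solutions.

Suppose that $a-a_\infty\in\mathcal H(\mathbb T)$ for a constant vector $a_\infty$. The standard theory of such systems ([15], [16, Ch. 2], [17, Ch. 16]) gives the following statement.

**(S)** *There is a unique maximal smooth solution on $[\sigma_0,\sigma^*)\times\mathbb T$ whose difference from such a constant state is continuous in $\sigma$ with values in every $H^k$. If $\sigma^*<\infty$, then either $U$ leaves every compact subset of $\{\lambda>0\}$, or $\|U_t\|_\infty+\|U_\sigma\|_\infty$ is unbounded.*

This solution solves (9). Indeed, $(z-n_t)_\sigma=0$ gives $z=n_t$. The function $\phi=|n|^2-1$ then satisfies $\lambda\Delta\phi+2\eta\phi_\sigma-\phi_{tt}=-2Q\phi$ with zero Cauchy data, so $\phi=0$. Finally, $\Delta(\lambda n)=\lambda\Delta n+2\eta v+Qn=n_{tt}$.

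The *critical length* $\Lambda\in(0,\infty]$ is defined by $\sigma(\Lambda)=\sigma^*$.

### 3.2 Winch Force, Thrust and Attitude

Suppose the extended cable is defined for $s\le L_d(t)$. Evaluating it at $s=L_d(t)$, set
$$x_{Qd}=r,\qquad f_L=-N,\qquad F=M(L_d)(\ddot x_{Qd}+ge_3)+(N-\mu\dot L_d^2)n. \tag{12}$$
If $F$ never vanishes, choose a smooth $R$ with $Re_3=F/|F|$. The remaining freedom is the yaw. Set
$$f=|F|,\qquad \hat\Omega=R^\top\dot R,\qquad \tau=J\dot\Omega+\Omega\times J\Omega. \tag{13}$$
Since $\ddot x_{Qd}=r_{tt}+2\dot L_dn_t+\dot L_d^2n_s+\ddot L_dn$, equation (2) yields
$$F\cdot n=M(L_d)\big(N_s/\mu+\ddot L_d\big)+N-\mu\dot L_d^2. \tag{14}$$

## 4 Cable Length Generator

On the extended cable, the motion cost of [1] becomes
$$k_1\big|r_t(L_d,t)+\dot L_d\,n(L_d,t)\big|^2+k_2\dot L_d^2 .$$
The functions $r$ and $n$ do not depend on $L_d$. A generator therefore needs no cable states, and the distributed dynamics enter only through known coefficients and inequality constraints.

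Let $\varepsilon_1=\varepsilon_1(\kappa)\in(0,1]$ be the constant of Theorem 3. Call a pair $(t,\delta)$ with $\delta>0$ *admissible* if
$$\delta|\dot n_0(t')|+\delta^2|\ddot n_0(t')|\le\varepsilon_1\quad\text{whenever }|t'-t|\le5\delta. \tag{15}$$
Let $\bar\delta(t)\in(0,\infty]$ be the supremum of the admissible $\delta$, which is attained when finite. The *length envelope* is
$$\bar L(t):=\bar\delta(t)\sqrt{\alpha m_L/\mu}+\tfrac14\alpha\bar\delta(t)^2, \tag{16}$$
so that $\sigma(\bar L)=\sigma_0+\bar\delta$. Condition (15) limits the turning of $n_0$ during a few wave transits and places no limit on its total angle. The envelope tends to infinity as $\mu\to0$.

The generator is always required to produce a smooth $L_d$ with
$$0<L_d\le L_{\rm tot},\qquad \mu\dot L_d^2<\tfrac12\alpha(m_L+\mu L_d). \tag{17}$$
For general references it must also respect $L_d\le\bar L$. For the references of Theorem 4, the envelope is not needed.

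## 5 Flatness and Tracking Analysis

Uniqueness of the extended cable is proved first, followed by existence and then by exact tracking for the complete system.

**Theorem 1.** *Consider two subsonic cable motions $(L_i,r_i,N_i)$ and a point with $0<s_*\le\min_iL_i(t_*)$. Let $c$ be continuous and positive on $[0,s_*]$, with $N_1(s,t)\ge\mu c(s)^2$ wherever $s\le\min\{s_*,L_1(t)\}$. Put*
$$\delta=\int_0^{s_*}\frac{ds}{c(s)}.$$
*If the two payload trajectories agree on $[t_*-\delta,t_*+\delta]$, then $r_1-r_2$ and $N_1-N_2$ vanish at $(s_*,t_*)$ with all their derivatives. The lengths $L_1$ and $L_2$ need not agree.*

*Proof.* By continuity, it suffices to treat $s_*<\min_iL_i(t_*)$. Both motions satisfy (11), for any fixed $\alpha>0$ in (8). Put $\Sigma_i=\sigma(L_i)$. Condition (6) reads $|\dot\Sigma_i|<\sqrt{\lambda_i}$ at $\sigma=\Sigma_i$.

On the common domain, let $\bar\lambda=\max\{\lambda_1,\lambda_2\}$, which is locally Lipschitz. Define a curve $\sigma=\gamma(t)$ by
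$$\gamma(t_*)=\sigma(s_*),\qquad \dot\gamma=-\operatorname{sgn}(t-t_*)\sqrt{\bar\lambda(\gamma,t)}.$$
It cannot meet either boundary $\Sigma_i$, since a first contact would require $|\dot\Sigma_i|\ge\sqrt{\bar\lambda}$. Its speed in the variable $s$ is at least $c(s)$, so both branches reach $\sigma_0$ within time $\delta$. The region under $\gamma$ is thus a compact triangle in the common domain, with slices $[t_-(\sigma),t_+(\sigma)]$ and $t_\pm'=\mp\bar\lambda^{-1/2}$.

Let a tilde denote the difference of the two solutions. Since $|\bar\lambda-\lambda_i|\le|\tilde\lambda|$, system (11) gives
$$\bar\lambda\tilde v_\sigma-\tilde z_t=O(|\tilde U|),\qquad \tilde z_\sigma=\tilde v_t,\qquad (\tilde n,\tilde\lambda,\tilde\eta)_\sigma=O(|\tilde U|).$$
The density $d=\bar\lambda|\tilde v|^2+|\tilde z|^2+|\tilde n|^2+\tilde\lambda^2+\tilde\eta^2$ therefore satisfies $d_\sigma\le2(\tilde v\cdot\tilde z)_t+Cd$ almost everywhere.

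When $\int_{t_-}^{t_+}d\,dt$ is differentiated, each endpoint contributes at most $2|\tilde v||\tilde z|-\bar\lambda^{-1/2}d\le0$. This integral vanishes at $\sigma_0$, so Gronwall's inequality gives $\tilde U=0$ on the triangle. Then $r$ and $N$ agree there, and their derivatives agree at the apex by continuity. ∎

**Remark 1.** By (4), the payload trajectory on a bounded window, together with the derivatives of $L$ at time $t$, determines $x_Q$, $f_L$ and $fRe_3$ at time $t$. Where $f>0$, the yaw then determines $R$ and $\tau$. Theorems 3–5 show that these outputs can be assigned subject only to inequalities.

The main obstacle to existence for long cables is that $\lambda_t$ need be neither small nor decaying in $\sigma$. Estimates obtained by differentiating (11) in $t$ therefore grow exponentially in $\sigma$. The energies below come from differentiating in $\sigma$, and $\lambda_t$ never enters them.

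For the solution in (S), set $p=\lambda\Delta n$ and $h=-2\eta v-Qn$. Then
$$v_\sigma=\frac p\lambda-\frac{3v}\sigma,\qquad p=z_t+h,\qquad p_\sigma=v_{tt}+h_\sigma. \tag{18}$$
Define
$$E_1=\int\big(\lambda|v|^2+|z|^2\big),\qquad E_2=\int\Big(\frac{|p|^2}{\lambda}+|v_t|^2\Big),\qquad S=\|v\|_\infty+\|z\|_\infty.$$
With a prime denoting $d/d\sigma$, Appendix A gives
$$\begin{aligned}
E_1'&=-\frac6\sigma\int\lambda|v|^2+\int\big(\eta|v|^2+2v\cdot h\big),\\
E_2'&=-\frac6\sigma\|v_t\|^2+\int\Big(-\frac{\eta|p|^2}{\lambda^2}+\frac{2p\cdot h_\sigma}{\lambda}\Big).
\end{aligned} \tag{19}$$

**Theorem 2.** *Assume (7) and $a-a_\infty\in\mathcal H(\mathbb T)$ for a constant vector $a_\infty$. No smallness is assumed. If $\Lambda<\infty$, then*
$$\int_0^\Lambda\|\partial_s\ln N(s,\cdot)\|_\infty\,ds=\infty.$$

*Proof.* Suppose that $\Lambda$ and the integral are finite. Constants in this proof may depend on the solution. Since $\partial_s\ln N\,ds=(2/\sigma+\eta/\lambda)\,d\sigma$, the values of $\lambda$ stay in a compact subset of $(0,\infty)$, and $H:=\|\eta\|_\infty$ is integrable.

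*Step 1: first derivatives.* As $v\cdot n=0$, one has $v\cdot h=-2\eta|v|^2$. Thus $E_1'\le CHE_1$, and $E_1$ is bounded. From (1) and $\|z_t\|\le\|p\|+C(H+S)$, it follows that
$$\|v\|_\infty^2\le C(1+E_2^{1/2}),\qquad S^2\le C(1+H+E_2^{1/2}). \tag{20}$$

*Step 2: second derivatives.* Equations (11) and (18) give
$$\begin{aligned}
h_\sigma&=-3Qv+12\eta v/\sigma-2\eta p/\lambda-Q_\sigma n,\\
Q_\sigma&=(\eta-6\lambda/\sigma)|v|^2+2v\cdot p-2z\cdot v_t.
\end{aligned}$$
As for wave maps [18], the constraint $|n|=1$ lowers the order of the normal component: $p\cdot n=-\lambda|v|^2$. Using this and (20),
$$\int|p\cdot h_\sigma|\le C\Big[(S^2+H)E_2^{1/2}+HE_2+(1+H)\|v\|_\infty^2\Big]\le C(1+H)(1+E_2).$$
By (19) and Gronwall's inequality, $E_2$ is bounded. Then $S^2\le C(1+H)$ is integrable. The equation for $\eta$ gives $H\le C\int_{\sigma_0}^\sigma S^2$, so $H$ and $S$ are bounded. Hence $U$ stays in a compact subset of $\{\lambda>0\}$.

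*Step 3: the Lipschitz bound.* Put $y=v_\sigma$ and $E_3=\int(\lambda|y_\sigma|^2+|y_t|^2)$. At this stage $v,z,y,v_t$ are bounded in $L^2$, and $\eta_\sigma$ is bounded in $L^\infty$. Differentiating the last equation of (11) in $\sigma$ gives
$$\lambda y_\sigma-v_{tt}=B_\sigma-\eta y,$$
whose right side is bounded in $L^2$. Therefore $\|y\|_\infty+\|v_t\|_\infty\le C(1+E_3^{1/2})$. Differentiating again gives
$$\lambda y_{\sigma\sigma}-y_{tt}=B_{\sigma\sigma}-2\eta y_\sigma-\eta_\sigma y.$$
Every monomial of $B$ contains $v$ or $z$, and $|\eta_{\sigma\sigma}|\le C(1+|y|+|v_t|)$. The right side is thus bounded pointwise by
$$C\big(|y_\sigma|+|y_t|\big)+C\big(1+|y|+|v_t|\big)\big(|v|+|z|+|y|+|v_t|\big),$$
which has $L^2$ norm at most $C(1+E_3^{1/2})$. Multiplying by $y_\sigma$ and integrating yields $E_3'\le C(1+E_3)$.

Consequently $y$, $v_t$ and $z_t=\lambda y-B$ are bounded. For each $t$, the equation
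$$\Delta\lambda_t=|v|^2\lambda_t+2\lambda v\cdot v_t-2z\cdot z_t$$
is a linear ordinary differential equation in $\sigma$ with uniformly bounded coefficients, source and data. So $\lambda_t$ and $\eta_t$ are bounded. All first derivatives of $U$ are now bounded, contradicting (S). ∎

The next lemma is the central estimate. Its constants depend only on $\kappa$, and in particular not on $\sigma_0$, the period, or the derivatives of $|a|$.

**Lemma 2.** *Under the assumptions of Theorem 2, let $\varepsilon>0$ be sufficiently small in terms of $\kappa$. Consider either of two cases:*

1. *$\mathbb T=\mathbb R$ and $\|\dot n_0\|+\|\ddot n_0\|\le\varepsilon$. Put $I=[\sigma_0,\sigma_0+2]$ and $\rho\equiv1$.*
2. *$\sigma_0\le1$ and $\|n_0-e_3\|+\|\ddot n_0\|\le\varepsilon$. Put $I=[\sigma_0,\infty)$ and $\rho=1+\sigma$.*

*Then the solution exists on $I$, satisfies $\lambda\ge1/2$, and obeys*
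$$S\le C\varepsilon\rho^{-5/4},\qquad |\eta|\le C\varepsilon^2\rho^{-3/2},\qquad \big|\lambda-|a|/\alpha\big|\le C\varepsilon^2. \tag{21}$$
*In case 2, one also has $\|n-e_3\|+\rho\|z\|\le C\varepsilon$.*

*Proof.* *Step 1: the Lyapunov functional.* In case 1, let $\mathcal E=E_1+E_2$. In case 2, put $u=n-e_3$ and
$$\begin{aligned}
G_1&=\int\big(\lambda|\sigma v+u|^2+\lambda|u|^2+\sigma^2|z|^2\big),\\
G_2&=\sigma^3E_2-3\sigma^2\int p\cdot v-\tfrac32\sigma\int\lambda|v|^2,\\
\mathcal E&=8(E_1+G_1)+E_2+G_2.
\end{aligned}$$
The weights are suggested by the decay of linear waves with scale-invariant damping [19].

Young's inequality and $G_1\ge\frac12\sigma^2\int\lambda|v|^2$ give
$$G_2\ge\tfrac12\sigma^3E_2-6\sigma\int\lambda|v|^2\ge\tfrac12\sigma^3E_2-3E_1-6G_1.$$
Thus, while $1/2\le\lambda\le2\kappa$, the functional $\mathcal E$ is comparable to $\|u\|^2+\rho^2E_1+\rho^3E_2$. Appendix A gives
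$$\begin{aligned}
G_1'&=-2\sigma\int\lambda|v|^2+\int\eta\big(|\sigma v+u|^2+|u|^2\big)+2\int(\sigma^2v+\sigma u)\cdot h,\\
G_2'&=\tfrac{15}2\int\lambda|v|^2-\int\eta\Big(\frac{\sigma^3|p|^2}{\lambda^2}+\tfrac32\sigma|v|^2\Big)+\int\Big(\frac{2\sigma^3p}{\lambda}-3\sigma^2v\Big)\cdot h_\sigma.
\end{aligned} \tag{22}$$
Since $48/\sigma+16\sigma>15/2$, the terms of $\mathcal E'$ that contain none of $\eta,h,h_\sigma$ have a nonpositive sum. In both cases, therefore,
$$\mathcal E'\le C\|\eta\|_\infty\mathcal E+C\mathcal E^{1/2}\big(\rho\|h\|+\rho^{3/2}\|h_\sigma\|\big). \tag{23}$$

At $\sigma_0$, one has $v=0$, and $p$ is the component of $\ddot n_0$ orthogonal to $n_0$. In case 2, $\|\dot n_0\|^2\le\|n_0-e_3\|\|\ddot n_0\|$. Hence in both cases $\mathcal E(\sigma_0)\le C\varepsilon^2$ and $S(\sigma_0)\le C\varepsilon$.

*Step 2: the nonlinear terms.* Suppose that, on an interval $[\sigma_0,\sigma_1]\subset I$ with $\sigma_1<\sigma^*$,
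$$S\le\beta\rho^{-5/4},\qquad 1/2\le\lambda\le2\kappa, \tag{24}$$
where $\beta\le1$. Let $b^2$ be the maximum of $\mathcal E$ on this interval. Equations (11) and (18) integrate to
$$\eta=\sigma^{-3}\int_{\sigma_0}^\sigma\xi^3Q\,d\xi,\qquad v=\sigma^{-3}\int_{\sigma_0}^\sigma\xi^3\frac p\lambda\,d\xi.$$
For $0\le k\le3$, the function $\xi^3\rho(\xi)^{-k}$ is increasing. Also $\sigma-\sigma_0\le\min\{\sigma,2\rho\}$. It follows that
$$\frac{|\eta|}\sigma+|\eta_\sigma|\le C\beta^2\rho^{-5/2},\qquad |\eta|\le C\beta^2\rho^{-3/2},\qquad \big|\lambda-|a|/\alpha\big|\le C\beta^2, \tag{25}$$
and
$$\|v\|+\|z\|\le Cb\rho^{-1},\qquad \|p\|+\|v_t\|+\frac{\|v\|}\sigma+\|v_\sigma\|\le Cb\rho^{-3/2}.$$
Insert these bounds into $h=-2\eta v-Qn$ and into
$$h_\sigma=-2\eta_\sigma v-2\eta v_\sigma-Qv-\big(\eta|v|^2+2\lambda v\cdot v_\sigma-2z\cdot v_t\big)n.$$
Together with $z_t=p-h$, this gives
$$\|h\|\le C\beta b\rho^{-9/4},\qquad \|h_\sigma\|\le C\beta b\rho^{-11/4},\qquad \|z_t\|\le Cb\rho^{-3/2}. \tag{26}$$
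By (23), $\mathcal E'\le C\beta b^2\rho^{-5/4}$. Since $\int_I\rho^{-5/4}d\sigma\le4$, one obtains $b^2\le C\varepsilon^2+C\beta b^2$. Hence $b\le C\varepsilon$ when $\beta$ is small.

*Step 3: closing the estimate.* On $\mathbb R$, inequality (1) gives $S\le Cb\rho^{-5/4}$. On a circle, the same bound applies to $z$ and to $v-\bar v$, where $\bar v$ is the mean of $v$. Integrating (9) over a period gives $\int W_\sigma=\int(\eta n+\lambda v)=0$, so
$$|\bar v|\le2\|\eta\|_\infty+\|v-\bar v\|_\infty.$$
In either setting, $S\le C_1(\varepsilon+\beta^2)\rho^{-5/4}$, with $C_1$ depending only on $\kappa$. Enlarge $C_1$ so that $S\le C_1\varepsilon\rho^{-5/4}$ at $\sigma_0$, and take $\beta=4C_1\varepsilon$.

For small $\varepsilon$, this bound and (25) improve (24) strictly. By continuity, (24) holds on $I\cap[\sigma_0,\sigma^*)$. By (25) and Theorem 2, $\sigma^*\notin I$. The stated estimates follow from $\beta,b\le C\varepsilon$. ∎

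**Theorem 3.** *There is $\varepsilon_1(\kappa)\in(0,1]$ such that every smooth reference satisfying (7) has a smooth extended cable on $\{0\le s\le\bar L(t),\ t\in\mathbb R\}$, with*
$$N\ge\tfrac12\alpha(m_L+\mu s). \tag{27}$$

*Proof.* Fix $\chi\in C_c^\infty(\mathbb R)$ with $\chi(t)=t$ on $[-4,4]$ and $|\chi|\le5$. Given an admissible pair $(t_0,\delta)$, replace $a(t)$ by
$$a\big(t_0+\delta\chi((t-t_0)/\delta)\big),$$
keeping the payload position and velocity at $t_0$. The modified specific force satisfies (7) and is constant outside a compact set. The modified trajectory equals $x_{Ld}$ for $|t-t_0|\le4\delta$.

Problem (9) keeps its form under time shifts and under the scaling $(\sigma,t)\mapsto(\sigma,t)/\delta$. After this scaling, (15) gives $\|\dot n_0\|+\|\ddot n_0\|\le C\varepsilon_1$ for the modified data. Case 1 of Lemma 2 supplies a solution satisfying (27) for $\sigma\le\sigma_0+2\delta$ in the original units. Restrict it to
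$$K(t_0,\delta)=\{\sigma\ge\sigma_0:\ |t-t_0|+2(\sigma-\sigma_0)<4\delta\}.$$

Apply Theorem 1 to any two such solutions, with constant lengths and $c(s)^2=\alpha(\ell+s)/2$. The resulting window has half-width $\sqrt2(\sigma-\sigma_0)$. For a point in both triangles, it lies in both bases, so the solutions agree on the overlap. The triangles are relatively open and cover $\{s\le\bar L(t)\}$, so the solutions combine into one smooth extended cable. ∎

**Theorem 4.** *Assume (7). Suppose that either $\ddot x_{Ld}\in\mathcal H(\mathbb R)$ (finite energy), or $\dot x_{Ld}$ is periodic, in which case norms are taken over one period. There are constants $\varepsilon_0,C>0$, depending only on $\kappa$, with the following property. If*
$$\theta^{-1/2}\|n_0-e_3\|+\theta^{3/2}\|\ddot n_0\|\le\varepsilon\le\varepsilon_0\quad\text{for some }\theta\ge\sigma_0, \tag{28}$$
*then $\Lambda=\infty$. For all $s\ge0$ and all $t$, the bound (27) holds, $N_s\ge\mu\alpha/2$, and*
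$$|e_i\cdot r_{tt}(s,t)|\le C\alpha\varepsilon\big(1+\sigma(s)/\theta\big)^{-1/4},\qquad i=1,2. \tag{29}$$

*Proof.* Scale $(\sigma,t)$ by $1/\theta$ and apply case 2 of Lemma 2. This gives $\Lambda=\infty$ and (27). By (21), $\lambda+\frac12\sigma\eta\ge1-C\varepsilon^2\ge\frac12$, so (10) gives the bound on $N_s$.

For $i=1,2$, inequality (1) applies to $e_i\cdot n$. This is clear on $\mathbb R$. On a circle, $\int\lambda n=\int a/\alpha$ is vertical, so $e_i\cdot n$ has a zero. Hence $|e_i\cdot n|\le C\varepsilon\rho^{-1/2}$. By (10),
$$e_i\cdot r_{tt}=\alpha\big(\lambda+\tfrac12\sigma\eta\big)e_i\cdot n+\tfrac12\alpha\sigma\lambda\,e_i\cdot v,$$
and (21) yields (29). ∎

**Remark 2.** Condition (28) involves neither $L_d$ nor $L_{\rm tot}$, and it does not require small vertical acceleration. Every smooth rest-to-rest maneuver satisfies it when performed slowly enough. Indeed, for $x_{Ld}(t)=X(t/\theta)$ with $X''$ compactly supported, its left side is $O(\theta^{-2})$.

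**Remark 3.** At constant length, the massless model gives $\ddot x_Q=\ddot x_L+L\ddot n_0$, which grows linearly with $L$ unless $\ddot n_0\equiv0$. Under (28), the heavy cable behaves in the opposite way. By (29), the horizontal acceleration of the multirotor tends to zero as $L\to\infty$, uniformly in time.

**Theorem 5.** *Let $x_{Ld}$ satisfy (7), and let $L_d$ be smooth and satisfy (17). Assume one of the following:*

1. *$L_d\le\bar L$, and the vector $F$ in (12) never vanishes.*
2. *The assumptions of Theorem 4, including (28), hold and $\ddot L_d\ge-\alpha/2$.*

*Then the inputs (12)–(13) generate a subsonic system motion with*
$$x_L\equiv x_{Ld},\qquad L\equiv L_d.$$
*Every system motion on an interval $[t_0,t_1)$ with these inputs and the same state $(L,\dot L,r,r_t,R,\Omega)$ at $t_0$ coincides with it.*

*Apart from the choice of yaw, the inputs at time $t$ depend only on $L_d(t),\dots,L_d^{(4)}(t)$ and on $x_{Ld}(t')$ for $|t'-t|\le\sqrt2\,\big(\sigma(L_d(t))-\sigma_0\big)$.*

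*Proof.* Restrict the extended cable of Theorem 3 or Theorem 4 to $s\le L_d(t)$. It satisfies (2)–(3), and (17) and (27) imply (6). In case 2, (14) and $N_s\ge\mu\alpha/2$ give $F\cdot n>0$. Thus $F\ne0$ in both cases, and (12)–(13) enforce (4)–(5).

The dependence on $L_d$ is read from (12)–(13). The dependence on $x_{Ld}$ follows from Theorem 1 with $c(s)^2=\alpha(\ell+s)/2$. Uniqueness forward in time is proved in Appendix B. ∎

**Remark 4.** Suppose $\ddot x_{Ld}$ vanishes within $2(\sqrt{\ell+L_d(t)}-\sqrt\ell)/\sqrt g$ of time $t$. Theorem 1, applied with a uniformly translating vertical cable as the first motion, shows that the cable is then vertical and free of vibration. A rest-to-rest maneuver can therefore start from ordinary hover, and it leaves no residual swing.

## 6 Sharpness Study

### 6.1 Length, Preview and Winch Speed

**Theorem 6.**

1. *Suppose $a(t)=\alpha(\cos\omega t\,e_3+\sin\omega t\,e_1)$ for $|t|\le\sqrt2\pi/\omega$, where $\omega>0$. Every subsonic cable motion with this payload trajectory satisfies*
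$$L(0)<s_\omega:=\frac{\alpha+\sqrt{\alpha^2+2\alpha\ell\omega^2}}{\omega^2}.$$
2. *Let $L>0$ be constant and $0<t_1<2(\sqrt{\ell+L}-\sqrt\ell)/\sqrt g$. There is a cable motion of length $L$ whose payload rests at the origin for all $t\le t_1$, but for which $x_Q(0)\ne Le_3$.*
3. *Let $L>0$ be smooth, with $\mu\dot L(t_0)^2>(m_L+\mu L(t_0))g$ at some $t_0$. There are two cable motions with this length trajectory and different $x_Q$, in both of which the payload rests at the origin for all time.*

*Proof.* For part 1, continue the uniform rotation of $a$ to all times. Then
$$r=x_L+sn_0(t),\qquad N/\mu=c(s)^2:=\alpha(\ell+s)-\tfrac12\omega^2s^2$$
is a cable motion for every constant length below $s_\omega$. Write $c^2=\frac12\omega^2(s_\omega-s)(s-s_-)$ with $s_-<0$. Then $\int_0^{s_\omega}ds/c\le\sqrt2\pi/\omega$. By Theorem 1, a subsonic motion with $L(0)\ge s_\omega$ would have this tension for $s<s_\omega$ at $t=0$. This forces $N(s_\omega,0)=0$, a contradiction.

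Parts 2 and 3 share one construction. Take $\alpha=g$. The vertical cable $r=se_3$, $N=(m_L+\mu s)g$ is a cable motion for every length trajectory. Given $t_1$, choose a nonnegative $\phi\in C_c^\infty(\mathbb R)$ that is positive exactly on $(t_1,t_1+1)$. Let
$$a=g\big(\cos(\varepsilon\phi)\,e_3+\sin(\varepsilon\phi)\,e_1\big),$$
with the payload at rest at the origin for $t\le t_1$. For small $\varepsilon$, Theorem 4 gives an extended cable $r^\varepsilon$. By Theorem 1, it agrees with the vertical cable to all orders where $t+\sigma-\sigma_0\le t_1$.

On bounded $\sigma$-intervals, (25) and (26) give
$$\Delta n-n_{tt}=(\lambda^{-1}-1)z_t+h/\lambda=O(\varepsilon^2)\quad\text{in }L^2.$$
The linear energy estimate and (1) therefore give $e_1\cdot n=\varepsilon\psi+O(\varepsilon^2)$ uniformly, where $\Delta\psi=\psi_{tt}$ with Cauchy data $(\phi,0)$.

The function $\Psi=\sigma^{3/2}\psi$ satisfies $\Psi_{\sigma\sigma}-\Psi_{tt}=\frac34\sigma^{-2}\Psi$ with nonnegative Cauchy data. Every term obtained by iterating d'Alembert's formula is nonnegative, so
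$$\Psi\ge\tfrac12\sigma_0^{3/2}\phi(t+\sigma-\sigma_0).$$
Integration in $s$ shows that, for each fixed $(s,t)$ and all sufficiently small $\varepsilon>0$,
$$t<t_1<t+\sigma(s)-\sigma_0\quad\Longrightarrow\quad e_1\cdot r^\varepsilon(s,t)>0. \tag{30}$$
Taking $(s,t)=(L,0)$ proves part 2.

For part 3, let $\Sigma=\sigma(L)$. The assumption reads $|\dot\Sigma(t_0)|>1$, and by time reversal one may take $\dot\Sigma(t_0)<-1$. Choose $t_1=t_0+\Sigma(t_0)-\sigma_0$. Use $r^\varepsilon$ for $t\le t_0$ and the vertical cable for $t\ge t_0$.

At $t_0$ the two agree to all orders on the whole deployed cable. The result is thus a smooth cable motion whose payload never moves. For $t$ slightly below $t_0$, one has $t+\Sigma(t)-\sigma_0>t_1$. By (30), its multirotor position differs from that of the vertical cable. ∎

**Remark 5.** For uniform rotation at all times, $\kappa=1$ and $\delta=\varepsilon_1/(2\omega)$ is admissible. Hence $\bar L\ge\varepsilon_1^2s_\omega/32$, so on this family the envelope is optimal up to a universal factor, for all masses and rotation rates. The rotation in part 1 can also be placed inside a finite-energy trajectory, so the smallness assumption in Theorem 4 cannot be dropped. A heavy cable must be short enough during such a maneuver, a restriction that the massless model does not show.

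### 6.2 Discussion of Practical Implementation

For $m_L=2$ kg, $\mu=0.02$ kg/m and $L=55$ m, the preview near hover is about 1.56 s, and the wave speed is at least 31 m/s. By Theorem 6, this preview of the payload reference is unavoidable. The length reference needs no preview, so it can be generated online as in [1].

The results concern the nominal model and feedforward inputs. They do not establish feedback stability, robustness, or optimality of a particular generator. Drag, elasticity, bending stiffness, self-contact and actuator limits are not modeled, and the constants $\varepsilon_0$ and $\varepsilon_1$ have not been evaluated numerically.

## 7 Conclusions

For a taut inextensible heavy cable and a subsonic winch, the payload trajectory determines one extended cable, and the length trajectory selects the position of the multirotor on it. Under the bounds (7), this cable exists below a time-varying envelope for arbitrary swing. For finite-energy or periodic references with small swing, it exists at every length. The separation of payload planning from cable length generation therefore holds for the nonlinear continuum model in these regimes. Feedback stabilization of the resulting trajectories is left for future work.

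## Appendix A. Calculation of the Energy Derivatives

All four identities follow from (18), $z_\sigma=v_t$, and integration by parts in $t$. First,
$$E_1'=\int\Big(\eta|v|^2+2v\cdot p-\frac{6\lambda}\sigma|v|^2-2v\cdot z_t\Big),$$
$$E_2'=\int\Big(-\frac{\eta|p|^2}{\lambda^2}+\frac{2p}\lambda\cdot(v_{tt}+h_\sigma)-2v_{tt}\cdot\Big(\frac p\lambda-\frac{3v}\sigma\Big)\Big).$$
These reduce to (19).

Next, write $G_1=\sigma^2E_1+2\sigma\int\lambda u\cdot v+2\int\lambda|u|^2$. Since $u_\sigma=v$ and $u_t=z$,
$$\Big(\int\lambda u\cdot v\Big)'=\int\Big(\eta u\cdot v+\lambda|v|^2-|z|^2+u\cdot h-\frac{3\lambda}\sigma u\cdot v\Big).$$
In $G_1'$, the coefficients of $\int\lambda u\cdot v$, $\|z\|^2$ and $\int\lambda|v|^2$ are therefore $2-6+4$, $2\sigma-2\sigma$ and $2\sigma-6\sigma+2\sigma$, respectively.

Finally,
$$\Big(\int p\cdot v\Big)'=\int\Big(-|v_t|^2+v\cdot h_\sigma+\frac{|p|^2}\lambda-\frac3\sigma p\cdot v\Big),$$
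$$\Big(\int\lambda|v|^2\Big)'=\int\Big(\eta|v|^2+2p\cdot v-\frac{6\lambda}\sigma|v|^2\Big).$$
In $G_2'$, the coefficients of $\|v_t\|^2$, $\int|p|^2/\lambda$, $\int p\cdot v$ and $\int\lambda|v|^2$ are $(3-6+3)\sigma^2$, $(3-3)\sigma^2$, $(-6+9-3)\sigma$ and $-\frac32+9$, respectively. Collecting the remaining terms gives (22).

## Appendix B. Uniqueness Forward in Time

Consider two system motions with the same inputs and the same state at $t_0$, the first being subsonic. By continuation, it suffices to prove agreement for a short time after $t_0$. Equation (5) shows that $R$, and hence $F=fRe_3$, is the same for both.

With $T=N/\mu$, each motion satisfies
$$n_{tt}=Tn_{ss}+2T_sn_s+T_{ss}n,\qquad T_{ss}=T|n_s|^2-|n_t|^2.$$
At $s=0$, equations (2)–(3) give $n_s=0$ and $T=\ell T_s$. At $s=L$, equation (4) gives $T=-f_L/\mu$ and
$$\begin{aligned}
M\big[(T+\dot L^2)n_s+2\dot Ln_t\big]&=F-(F\cdot n)n,\\
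M(T_s+\ddot L)&=F\cdot n-\mu(T-\dot L^2).
\end{aligned} \tag{31}$$
Let $L_m=\min\{L_1,L_2\}$, denote differences by a tilde, and set
$$D^2=\int_0^{L_m}\big(|\tilde n|^2+|\tilde n_s|^2+|\tilde n_t|^2\big)ds+\tilde L^2+\dot{\tilde L}^2.$$
By smoothness, the conditions at $s=L_i$ hold at $s=L_m$ up to $O(|\tilde L|)$. In particular,
$$\tilde T_{ss}-|n_{1,s}|^2\tilde T=O(|\tilde n_s|+|\tilde n_t|),\qquad \tilde T(0)=\ell\tilde T_s(0),\qquad \tilde T(L_m)=O(D).$$
Subtract the affine function $\tilde T(L_m)(\ell+s)/(\ell+L_m)$ from $\tilde T$, multiply the equation by the remainder, and integrate. Poincaré's inequality bounds $\tilde T$ in $H^1(0,L_m)$ by $CD$, and the equation gives the same bound in $H^2$.

Also $\sup_s|\tilde n|\le CD$. With $c=\sqrt{T_1}$, it follows that $\ddot{\tilde L}=O(D)$ and that $\tilde n_{tt}-c^2\tilde n_{ss}=O(D)$ in $L^2(0,L_m)$.

The variables $A_\pm=\tilde n_t\pm c\tilde n_s$ therefore satisfy $(\partial_t\mp c\partial_s)A_\pm=O(D)$ in $L^2$. At $s=0$, one has $A_+=A_-$. At $s=L_m$, equation (31) gives
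$$(c+\dot L_1)^2A_+=(c-\dot L_1)^2A_-+O(D).$$
For a short time, (6) keeps $c\pm\dot L_i$ bounded below by a positive constant at $s=L_m$, for $i=1,2$. Hence $|A_+|^2\le C(|A_-|^2+D^2)$ there.

For $k>0$, define
$$V=\int_0^{L_m}\big(e^{-ks}|A_+|^2+e^{ks}|A_-|^2+|\tilde n|^2\big)ds+\tilde L^2+\dot{\tilde L}^2,$$
which is comparable to $D^2$. In $\dot V$, the fluxes at $s=0$ cancel. For almost every $t$, the contribution at $s=L_m$ is
$$e^{-kL_m}(c+\dot L_m)|A_+|^2-e^{kL_m}(c-\dot L_m)|A_-|^2+O(D^2),$$
which is at most $CD^2$ for large $k$. Thus $\dot V\le CV$, and $V(t_0)=0$ gives $V\equiv0$.

The two motions therefore have the same $L$, $n$ and $N$. By (3) they have the same $x_L$, and hence the same $r$. ∎

## References

[1] H. Yu, Z. Yang, W. He, J. Han, Y. Fang, and X. Liang. Payload trajectory tracking control for aerial transportation systems with cable length online optimization. arXiv:2510.23296, 2025.

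[2] M. Fliess, J. Lévine, P. Martin, and P. Rouchon. Flatness and defect of non-linear systems: introductory theory and examples. *International Journal of Control*, 61:1327–1361, 1995.

[3] K. Sreenath, T. Lee, and V. Kumar. Geometric control and differential flatness of a quadrotor UAV with a cable-suspended load. *IEEE Conference on Decision and Control*, 2013.

[4] J. Zeng, P. Kotaru, and K. Sreenath. Geometric control and differential flatness of a quadrotor UAV with load suspended from a pulley. *American Control Conference*, 2019.

[5] Y. L. Lo, L. Qian, and H. H. T. Liu. Contraction-based neural control for cooperative aerial payload transportation with variable-length cables. arXiv:2606.20127, 2026.

[6] A. Franchi, A. Landi, and C. Gabellieri. Aerial non-stop trajectories preserving the equilibrium of loads suspended by variable-length cables. arXiv:2609.12922, 2026.

[7] R. M. Murray. Trajectory generation for a towed cable system using differential flatness. *IFAC World Congress*, pages 395–400, 1996.

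[8] P. Kotaru, G. Wu, and K. Sreenath. Differential-flatness and control of quadrotor(s) with a payload suspended through flexible cable(s). *Indian Control Conference*, 2018.

[9] N. Petit and P. Rouchon. Flatness of heavy chain systems. *SIAM Journal on Control and Optimization*, 40(2):475–495, 2001.

[10] A. Irscheid, D. Gerbet, and J. Rudolph. Flatness-based control of a rigid body carried by multiple heavy ropes. *Proceedings in Applied Mathematics and Mechanics*, 18(1), 2018.

[11] T. Knüppel and F. Woittennek. Control design for quasi-linear hyperbolic systems with an application to the heavy rope. *IEEE Transactions on Automatic Control*, 60(1):5–18, 2015.

[12] T. Ströhle and P. Betsch. A simultaneous space-time discretization approach to the inverse dynamics of geometrically exact strings. *International Journal for Numerical Methods in Engineering*, 123, 2022.

[13] A. Rapuano, Y. Shen, F. Califano, C. Gabellieri, and A. Franchi. Nonlinear predictive control of the continuum and hybrid dynamics of a suspended deformable cable for aerial pick and place. arXiv:2602.17199, 2026.

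[14] T. Li and B. Rao. Exact boundary controllability for quasi-linear hyperbolic systems. *SIAM Journal on Control and Optimization*, 41(6):1748–1755, 2003.

[15] T. Kato. The Cauchy problem for quasi-linear symmetric hyperbolic systems. *Archive for Rational Mechanics and Analysis*, 58:181–205, 1975.

[16] A. Majda. *Compressible Fluid Flow and Systems of Conservation Laws in Several Space Variables*. Springer, 1984.

[17] M. E. Taylor. *Partial Differential Equations III: Nonlinear Equations*, 2nd edition. Springer, 2011.

[18] J. Shatah and M. Struwe. *Geometric Wave Equations*. Courant Lecture Notes 2, 1998.

[19] J. Wirth. Solution representations for a wave equation with weak dissipation. *Mathematical Methods in the Applied Sciences*, 27:101–124, 2004.
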